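# Optimal Item Design for Computerized Adaptive Testing with Response Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computerized adaptive testing (CAT) with response revision, every revised answer carries information about the ability of the examinee. However, items are selected as if they were going to be answered only once, and it is not known how much revisions can contribute. We study this problem under the nominal response model with $m$ categories and a given bound on the range of the slopes. We show that, whatever the revision strategy, one item is worth at most
$$\frac{m(m-H_m)}{m-1},\qquad H_m=1+\tfrac12+\dots+\tfrac1m,$$
optimal items without revision. For even $m$, this value is attained by a unique item. The same item is optimal for an examinee who revises each answer with probability $q$, for all $q$ simultaneously. For odd $m$, we determine the optimum within a factor $1-m^{-2}$, and exactly when $m=3$. We deduce (i) a lower bound on the risk of any item selection strategy and any estimator, and (ii) an adaptive design whose asymptotic variance matches this bound when $m$ is even or $m=3$.

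*MSC subject classifications:* Primary 62K05, 62L05; secondary 62P15.

*Keywords:* Computerized adaptive testing, Fisher information, nominal response model, optimal design, Plackett–Luce model, response revision.

## 1. Introduction

The length of an educational test is dictated by the amount of information that each item provides about the ability of the examinee. Computerized Adaptive Testing (CAT) shortens a test by administering, at each step, the item with the largest Fisher information at the current ability estimate. For binary items, the large sample theory of this procedure was developed by Chang and Ying [4].

Wang, Fellouris and Chang [14] proposed a CAT in which examinees may change their answers. In their design, the first response to an item follows the nominal response model of Bock [2], and each revision follows the same model restricted to the categories not yet chosen. They proved consistency and asymptotic normality of the partial likelihood estimator, and later weakened the conditions on the revisions [15] and enlarged the class of models [16]. Their simulations in [14] indicate that a test with many revisions can outperform the best possible test without them. Nevertheless, their item selection rule looks only at the information in the first response. This leads to the question of the present work: *how many items is the right to revise worth, and which item should be given to an examinee who will use it?*

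Without revision, the optimal item is easy to describe. The information is the variance of the slope of the chosen category, so half of the probability should be placed on each extreme slope; see Bürkner, Schwabe and Holling [3]. An item with $m$ categories is answered at most $m-1$ times, so it is worth at most $m-1$ such responses. This bound ignores the fact that a single set of item parameters must serve all the responses.

The successive responses to an item form a Plackett–Luce ranking [11], and the closest earlier results concern that model. Its information at equal category weights goes back to Savage [12], and was computed in matrix form by Hajek, Oh and Xu [8]. For arbitrary weights, Goswami [7] recently bounded the information matrix by that of all pairwise comparisons, which for the item that we prove optimal gives $m^2/4$. Vermeulen, Goos and Vandebroek [13] studied the gain from additional ranking steps by means of numerically constructed designs, and Lu, Fowler and Cheng [10] studied the gain from multiple attempts in a related item response model. To our knowledge, the maximum of the information has not been determined.

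Our first contribution is the solution of this maximization problem for every even $m$ (Theorem 3.1). The unique optimal item is *balanced*: its categories are equally likely, and half of them have each extreme slope. When fully revised, it is worth $m(m-H_m)/(m-1)=m-\log m+O(1)$ optimal items without revision. It remains optimal if each answer is revised only with probability $q$, so the test designer does not need to know $q$. For odd $m$, the upper bound still holds and is sharp up to a factor $1-m^{-2}$.

The proof borrows three ideas. We first write the information as an inner product between the two halves of an item, as in the reflection positivity method of statistical mechanics [5]. This reduces the problem to items whose categories come in pairs. We then prove a version of Lehmann's inequality for two pairs of observations [9]. Finally, we complete a square, as in linear-quadratic control.

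Our second contribution concerns the whole test. We bound the risk of every item selection strategy and every estimator (Theorem 4.1), and we show that the estimator of [14] has the matching asymptotic variance once the optimal item is administered adaptively (Theorem 4.2).

There is also a message for items with one correct answer and equally wrong distractors: if examinees revise, such items should be harder. With many categories, the optimal odds of a correct first answer are $\sqrt{1-q}$ rather than $1$, and the usual choice can lose up to half of the information (Theorem 3.3).

Section 2 presents the model and two preliminary lemmas. Section 3 treats the design of a single item and Section 4 that of the whole test. Section 5 contains numerical values, and Section 6 lists what remains open.

## 2. Nominal Response Model with Revision

Consider an examinee with ability $\theta\in\mathbb R$ and an item $\mathsf b$ with $m\ge2$ categories, slopes $a_1,\dots,a_m$ and intercepts $c_1,\dots,c_m$. We call $w_k:=\exp(a_k\theta+c_k)$ the *weight* of category $k$ and write $w(A):=\sum_{k\in A}w_k$.

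Let $X_1,X_2,\dots$ be the successive responses, and let $A_j$ be the set of categories that remain after $j$ of them. The model of [14] is
$$\mathsf P_\theta(X_{j+1}=k\mid X_1,\dots,X_j)=\frac{w_k}{w(A_j)},\qquad k\in A_j. \tag{2.1}$$
At most $m-1$ responses are allowed, and $X_m$ denotes the category that would be left over. For a nonempty set $A$, define
$$\bar a(A):=\sum_{k\in A}\frac{w_k a_k}{w(A)},\qquad V(A):=\sum_{k\in A}\frac{w_k\,(a_k-\bar a(A))^2}{w(A)}.$$
Response $j+1$ has score $a_{X_{j+1}}-\bar a(A_j)$, with conditional mean $0$ and conditional variance $V(A_j)$. Its Fisher information is therefore $J_j:=\mathsf E_\theta V(A_j)$, and $J_{m-1}=0$.

We say that the examinee has *persistence* $q\in[0,1]$ if the number $N\le m-1$ of responses to the item is independent of $(X_j)$ and $\mathsf P(N>j)=q^j$ for $0\le j\le m-2$. The information of the item is then
$$J^{(q)}(\theta;\mathsf b):=\sum_{j=0}^{m-2}q^jJ_j. \tag{2.2}$$
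The case $q=0$ is the standard CAT. The case $q=1$ is full revision, which gives an upper bound for every revision strategy.

Some bound on the slopes is necessary, since $J_j$ is quadratic in them. We assume throughout that $\max_k a_k-\min_k a_k\le2$, which amounts to a choice of unit for $\theta$. Adding a constant to all slopes does not affect (2.1), so we may take $a_k\in[-1,1]$. Then $V(A)\le1$, and **the best item without revision has information exactly $1$**. The intercepts are unrestricted, so at a given $\theta$ the slopes and the weights can be chosen separately.

Our results involve the polynomials
$$g_m(q):=\frac m{m-1}\sum_{j=0}^{m-2}q^j\Bigl(1-\frac1{m-j}\Bigr),\qquad\text{with}\quad g_m(1)=\frac{m(m-H_m)}{m-1}. \tag{2.3}$$

**Lemma 1.**

(i) *If all weights are equal, then $J_j=\frac m{m-1}\bigl(1-\frac1{m-j}\bigr)J_0$, and hence $J^{(q)}=g_m(q)J_0$.*

(ii) *If $|a_k|<1$ for some $k$, then $J^{(q)}$ can be strictly increased by moving $a_k$ to $1$ or $-1$ while keeping the weights fixed. The same holds for $J_0+J_1$.*

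*Proof.* We have $V(A)=w(A)^{-2}\sum w_kw_l(a_k-a_l)^2$, where the sum is over pairs $k<l$ in $A$. With equal weights, $A_j$ is a uniformly distributed subset of size $r=m-j$. It contains a given pair with probability $r(r-1)/(m(m-1))$, which proves (i).

In general, the same identity gives $J^{(q)}=\sum_{k<l}\lambda_{kl}(a_k-a_l)^2$, where the $\lambda_{kl}>0$ depend only on $q$ and the weights. This is strictly convex in each $a_k$, and so is $J_0+J_1$. ∎

**Lemma 2.** *For $0<q\le1$ and $m\ge3$, we have $g_m(q)^2>g_{m-1}(q)\,g_{m+1}(q)$.*

*Proof.* We suppress $q$ and set $\rho_m:=1-m^{-2}$. From (2.3),
$$g_2=1,\qquad g_{m+1}=1+q\rho_mg_m. \tag{2.4}$$

We first show that $1/g_m\le y_m:=1-q+2q/m$. This is an equality for $m=2$. Since $y_{m+1}\ge2/(m+1)$, we have $y_m\le(1+q/m)\,y_{m+1}$, and by induction
$$g_{m+1}\ge\frac{y_m+q\rho_m}{y_m}\ge\frac{1+q/m}{y_m}\ge\frac1{y_{m+1}}.$$
It follows that $g_{m+1}/g_m=1/g_m+q\rho_m\le1+2/m$.

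Let $e_m:=\rho_m-\rho_{m-1}=\int_{m-1}^m2x^{-3}dx$. Then $e_m/e_{m+1}\ge(1+1/m)^3\ge 1+2/m$, so that
$$e_mg_m\ge e_{m+1}g_{m+1}. \tag{2.5}$$

With $\Delta_m:=g_m-g_{m-1}$, the recursion (2.4) gives
$$g_m^2-g_{m-1}g_{m+1}=\Delta_m-qe_mg_mg_{m-1}.$$
For $m=3$ this equals $\frac34q-\frac5{36}q(1+\frac34q)>0$. If it is positive for some $m\ge3$, then by (2.4) and (2.5),
$$\Delta_{m+1}=q(e_mg_m+\rho_{m-1}\Delta_m)>qe_mg_m(1+q\rho_{m-1}g_{m-1})=qe_mg_m^2\ge qe_{m+1}g_{m+1}g_m,$$
which completes the induction. ∎

We will also use the standard representation of (2.1) by exponential clocks (see, e.g., [8]). If $T_1,\dots,T_m$ are independent and exponential with rates $w_1,\dots,w_m$, then the order in which they ring has the law of $(X_1,\dots,X_m)$. Given this order, the time during which the set of running clocks equals $A_j$ is exponential with rate $w(A_j)$.

## 3. Design of an item that allows for revision

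### 3.1. Problem formulation

We want to find
$$M_m(q):=\sup_{\mathsf b}J^{(q)}(\theta;\mathsf b),$$
which does not depend on $\theta$. For even $m$, we call an item *balanced* at $\theta$ if all its weights are equal, $m/2$ of its slopes are $1$, and the others are $-1$. By Lemma 1, its information is $g_m(q)$.

Two facts show why its optimality is not automatic. First, equal weights are not always best: for $m=3$ they are not (Theorem 3.3). Second, the responses cannot be compared one at a time. With slopes $(1,-1,1,-1)$ and weights $(1,1,\epsilon,\epsilon)$ we have $J_2\to1$ as $\epsilon\to0$, whereas the balanced item has $J_2=2/3$.

### 3.2. Reduction to mirrored items

By Lemma 1, it is enough to consider slopes $\pm1$. For two nonempty lists $C,C'$ of positive numbers, let $J^{(q)}(C,C')$ be the information of the item whose categories of slope $1$ have the weights $C$ and whose categories of slope $-1$ have the weights $C'$. We call the item *mirrored* if $C=C'$.

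Attach independent clocks to the entries of $C$. Let $D_C(t)$ be the number that have rung by time $t$, let $W_C(t)$ be the total weight of the others, and set
$$\varphi_C(t,z):=\mathsf E\bigl[q^{D_C(t)}\,W_C(t)\,e^{-zW_C(t)}\bigr],\qquad t,z\ge0.$$

**Proposition 1.** *We have $J^{(q)}(C,C')=4\int_0^\infty\!\int_0^\infty\varphi_C\,\varphi_{C'}\,dz\,dt$. Consequently,*
$$J^{(q)}(C,C')^2\le J^{(q)}(C,C)\;J^{(q)}(C',C'), \tag{3.1}$$
*and equality requires that $C$ and $C'$ have the same total weight.*

*Proof.* Let $A(t)$ be the set of clocks running at time $t$, and write $W=W_C(t)$ and $W'=W_{C'}(t)$. Then $V(A(t))=4WW'/(W+W')^2$. Since the mean time spent in $A_j$ is $1/w(A_j)$,
$$J^{(q)}(C,C')=4\,\mathsf E\int_0^\infty q^{D_C(t)+D_{C'}(t)}\,\frac{WW'}{W+W'}\,dt,$$
with $0/0:=0$. Now
$$\frac{WW'}{W+W'}=\int_0^\infty We^{-zW}\,W'e^{-zW'}dz,$$
and the two groups of clocks are independent. Tonelli's theorem gives the representation, and (3.1) is the Cauchy–Schwarz inequality.

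In case of equality, the continuous functions $\varphi_C$ and $\varphi_{C'}$ are proportional. Since $\varphi_C(0,z)=W_C(0)e^{-zW_C(0)}$, this forces $W_C(0)=W_{C'}(0)$. ∎

The two items on the right of (3.1) need not have $m$ categories. Lemma 2 will take care of this.

### 3.3. Analysis of mirrored items

A mirrored item has $m=2h$ categories, which form pairs of *twins* $\{k,k'\}$, $1\le k\le h$, with equal weights and opposite slopes. Let $R_r:=A_{m-r}$ be the set of the last $r$ categories, and define its imbalance
$$Z_r:=\sum_{x\in R_r}a_x,\qquad v_r:=\mathsf E_\theta Z_r^2.$$
The next lemma says that unequal weights cannot increase the mean square imbalance.

**Lemma 3.** *For a mirrored item, $v_r\le r(m-r)/(m-1)$ for $0\le r\le m$, with equality if the item is balanced.*

*Proof.* Let $\chi_x$ be the indicator of $\{x\in R_r\}$ and $\pi_{xy}:=\mathsf E_\theta[\chi_x\chi_y]$. Twins are exchangeable, so $\pi_{kl}=\pi_{kl'}=\pi_{k'l}=\pi_{k'l'}$ for $k\ne l$. We claim that
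$$2\pi_{kl}\le\pi_{kk'}+\pi_{ll'}. \tag{3.2}$$

The right side minus the left side is the mean of
$$Q:=\chi_k\chi_{k'}+\chi_l\chi_{l'}-\chi_k\chi_l-\chi_{k'}\chi_{l'}=(\chi_k-\chi_{l'})(\chi_{k'}-\chi_l).$$
This vanishes unless exactly two of $k,k',l,l'$ belong to $R_r$, so we may assume $2\le r\le m-2$. Condition on the other clocks, with ordered values $t_1<\dots<t_{m-4}$, and put $t_0:=0$ and $t_{m-3}:=\infty$. Let $\alpha:=t_{m-r-2}$ and $\beta:=t_{m-r-1}$.

Split the four categories into two specified couples. Let $T^{\rm out}$ be the larger clock of the first couple and $T^{\rm in}$ the smaller clock of the second. The first couple lies outside $R_r$ and the second inside if and only if
$$\max(\alpha,T^{\rm out})<\min(\beta,T^{\rm in}).$$
This event has conditional probability $K(\alpha)L(\alpha)+\int_\alpha^\beta L\,dK$, where $K$ is the distribution function of $T^{\rm out}$ and $L$ the survival function of $T^{\rm in}$.

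Write $F(t)=1-e^{-w_kt}$, $G(t)=1-e^{-w_lt}$, $\bar F=1-F$ and $\bar G=1-G$. Adding the four terms of $Q$, we find that its conditional mean is
$$(F\bar G-G\bar F)^2(\alpha)+\int_\alpha^\beta\Bigl[\bar G^2\,d(F^2)+\bar F^2\,d(G^2)-2\bar F\bar G\,d(FG)\Bigr].$$
Since $dF=w_k\bar F\,dt$, $dG=w_l\bar G\,dt$ and $F\bar G-G\bar F=F-G$, this equals
$$(F-G)^2(\alpha)+2\int_\alpha^\beta\bar F\bar G\,(w_k-w_l)(F-G)\,dt.$$
Both terms are nonnegative, because $F-G$ has the sign of $w_k-w_l$. This proves (3.2). For $m=4$, it is an instance of Lehmann's inequality [9].

Counting ordered pairs in $R_r$ and using (3.2), we obtain
$$r(r-1)=2\sum_k\pi_{kk'}+8\sum_{k<l}\pi_{kl}\le2(m-1)\sum_k\pi_{kk'}.$$
In the expansion of $\mathsf E_\theta Z_r^2$, the terms that involve two different pairs of twins cancel. Hence
$$v_r=r-2\sum_k\pi_{kk'}\le r-\frac{r(r-1)}{m-1}=\frac{r(m-r)}{m-1}.$$
With equal weights, (3.2) is an equality. ∎

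We now convert this bound into a bound on the information.

**Proposition 2.** *Let $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{m-1}\ge0$. Among mirrored items with $m$ categories, the balanced item maximizes $\sum_j\gamma_jJ_j$. It is the only maximizer if $\gamma_1>0$.*

*Proof.* For $1\le r\le m$, let $u_r:=\bar a(R_r)$, so that $J_{m-r}=1-\mathsf E_\theta u_r^2$. Given $R_r$, the difference $Z_r-Z_{r-1}$ takes the values $\pm1$ and has mean $u_r$. Therefore
$$v_{r-1}=v_r-2\,\mathsf E_\theta[Z_ru_r]+1.$$
With $\varepsilon_r:=\mathsf E_\theta(u_r-Z_r/r)^2$, completing the square gives
$$\mathsf E_\theta u_r^2=\varepsilon_r+\frac{1+v_r-v_{r-1}}r-\frac{v_r}{r^2}.$$
We multiply by $\gamma_{m-r}$ and sum over $r$. Since $v_0=v_m=0$,
$$\sum_{j=0}^{m-1}\gamma_jJ_j=\sum_{r=1}^m\gamma_{m-r}\Bigl(1-\frac1r-\varepsilon_r\Bigr)+\sum_{r=1}^{m-1}\Bigl(\frac{\gamma_{m-r-1}}{r+1}-\frac{(r-1)\gamma_{m-r}}{r^2}\Bigr)v_r. \tag{3.3}$$
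The coefficient of each $v_r$ is nonnegative, because $\gamma_{m-r-1}\ge\gamma_{m-r}$ and $r^2>r^2-1$. The balanced item has $\varepsilon_r=0$ for every $r$, and by Lemma 3 it maximizes every $v_r$. Hence it maximizes (3.3).

If $\gamma_1>0$, any maximizer has $\varepsilon_{m-1}=0$. On $\{X_1=x\}$ we have $u_{m-1}=-a_xw_x/(w(A_0)-w_x)$ and $Z_{m-1}=-a_x$. Thus $\varepsilon_{m-1}=0$ implies that $w_x=w(A_0)/m$ for every $x$. ∎

### 3.4. The optimal item

**Theorem 3.1.** *For every $m\ge2$, every $q\in[0,1]$ and every item with $m$ categories,*
$$J^{(q)}(\theta;\mathsf b)\le g_m(q). \tag{3.4}$$
*When $q>0$, equality holds if and only if $m$ is even and the item is balanced at $\theta$. In particular, $M_m(q)=g_m(q)$ for even $m$. For odd $m$,*
$$(1-m^{-2})\,g_m(q)\le M_m(q)\le\sqrt{g_{m-1}(q)\,g_{m+1}(q)}. \tag{3.5}$$

*Proof.* The case $q=0$ is immediate, so let $q>0$. By Lemma 1(ii), it suffices to prove the upper bounds for slopes $\pm1$. If all slopes are equal, the information is $0$. Otherwise, let $h$ of them equal $1$, where $1\le h\le m-1$. Proposition 1, Proposition 2 with $\gamma_j=q^j$, and Lemma 2 give, in this order,
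$$J^{(q)}(C,C')^2\le J^{(q)}(C,C)\,J^{(q)}(C',C')\le g_{2h}(q)\,g_{2m-2h}(q)\le g_m(q)^2. \tag{3.6}$$
For the last step, note that by Lemma 2 the product $g_{m-d}\,g_{m+d}$ is strictly decreasing in $d\in\{0,\dots,m-2\}$, and take $d=|m-2h|$. This proves (3.4).

Suppose that equality holds in (3.4). By Lemma 1(ii), all slopes are $\pm1$, and all three inequalities in (3.6) are equalities. The third forces $m=2h$. The second forces the weights to be constant within $C$ and within $C'$. The first forces the two constants to agree. Hence the item is balanced, and the converse follows from Lemma 1(i).

For odd $m$ we have $d\ge1$, which gives the upper bound in (3.5). For the lower bound, take equal weights, $(m+1)/2$ slopes equal to $1$ and the others equal to $-1$. Then $J_0=1-m^{-2}$ and Lemma 1(i) applies. ∎

The selection rule of [14] maximizes $J_0$, and this does not identify the optimal item. The balanced item has $J_0=1$, but so does the item with $C=(1)$ and $C'=(1-(m-2)\epsilon,\epsilon,\dots,\epsilon)$. For the latter, $J_j=O(\epsilon)$ when $j\ge1$. Thus, the rule is indifferent between items whose information differs by a factor arbitrarily close to $g_m(q)$.

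We next allow other laws for the number of responses $N$, still independent of $(X_j)$. The information is then $\sum_j\mathsf P(N>j)J_j$, which is linear in the law of $N$.

**Theorem 3.2.** *Let $m\ge4$ be even. The balanced item is optimal whenever the law of $N$ is a mixture of the laws with persistence $q\in[0,1]$ and the point mass at $2$. In particular, for $m=4$ it is optimal for every law of $N$.*

*Proof.* By Theorem 3.1 and linearity, we only need to treat $N=2$. By Lemma 1, we have to show that $J_0+J_1\le2-(m-1)^{-2}$ when the slopes are $\pm1$ and not all equal.

Let $p_k:=w_k/w(A_0)$, $u:=\bar a(A_0)$ and $u':=\bar a(A_1)$. On $\{X_1=k\}$ we have $u'=u-(a_k-u)p_k/(1-p_k)$. By the Cauchy–Schwarz inequality,
$$-\mathsf E_\theta[(a_{X_1}-u)\,u']=\sum_k\frac{p_k^2(a_k-u)^2}{1-p_k}\ge\frac{\bigl(\sum_kp_k|a_k-u|\bigr)^2}{\sum_k(1-p_k)}=\frac{(1-u^2)^2}{m-1}.$$
Since $a_{X_1}$ has variance $1-u^2$, a second application gives $\mathsf E_\theta(u')^2\ge(1-u^2)^3/(m-1)^2$. Therefore
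$$2-J_0-J_1=u^2+\mathsf E_\theta(u')^2\ge u^2+\frac{1-3u^2}{(m-1)^2}\ge\frac1{(m-1)^2}.$$
For $m=4$, the other possible values $N=1$ and $N=3$ correspond to $q=0$ and $q=1$. ∎

### 3.5. Items with a single key

We say that an item has a *single key* if one category has slope $1$ and all the others, the distractors, have slope $-1$. Let $p$ be the probability that the first response is the key. The rule of [14] chooses $p=1/2$.

**Theorem 3.3.**

(i) *For $m=3$,*
$$M_3(q)=\max_{0<p<1}\Bigl\{4p(1-p)+\frac{8q\,p(1-p)^2}{(1+p)^2}\Bigr\},$$
*and the maximum is attained by an item with a single key and two distractors of equal weight. For $q=1$, the optimal $p\approx0.357$ is the root in $(0,1)$ of $3-9p+3p^2-3p^3-2p^4$.*

(ii) *Let $s:=\sqrt{1-q}$. For any $m$, an item with a single key satisfies $J^{(q)}\le4/(1+s)^2$. With distractors of equal weight, this bound is approached by letting $m\to\infty$ and then $p/(1-p)\to s$. If $p\ge1/2$, then $J^{(q)}\le2/(2-q)$.*

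*Proof.* (i) By Lemma 1(ii), and since changing the sign of all slopes at fixed weights preserves the information, we may assume a single key. Let the weights be $p,p_1,p_2$, with sum $1$, and set $y:=p_1p_2\le(1-p)^2/4$. Then $J_0=4p(1-p)$ and
$$J_1=4py\Bigl(\frac1{(1-p_1)^2}+\frac1{(1-p_2)^2}\Bigr)=\frac{4py\,(1+p^2-2y)}{(p+y)^2}.$$

Since $J_1\le1-p$, we have $J^{(q)}\le(1-p)(4p+q)$. This bound increases on $[0,1/3]$ and is attained at $p=1/3$ by equal weights. We may therefore assume $p\ge1/3$.

The derivative of $J_1$ in $y$ has the sign of $p(1+p^2)-y(1+4p+p^2)$. This is nonnegative, because $y\le1/9\le p/3$ and $1+4p+p^2\le3(1+p^2)$. Hence $p_1=p_2$ is optimal, which gives the formula. For $q=1$, its derivative in $p$ has the sign of the stated polynomial, which is decreasing on $[0,1]$.

(ii) Responses that follow the choice of the key carry no information. Conditioning on the first response, we obtain
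$$J^{(q)}\le4p(1-p)+q(1-p)\,x \tag{3.7}$$
whenever $x$ bounds the information of every item obtained by deleting one distractor. The right side is at most $(1+qx/4)^2$, which equals $x$ for $x=4/(1+s)^2$. The first bound follows by induction on $m$, starting from the value $0$ for $m=1$.

Deleting a distractor increases $p$. For $p\ge1/2$, the right side of (3.7) is at most $1+qx/2$, and the same induction gives the bound $2/(2-q)$.

Finally, fix $p$ and take distractors of equal weight. Then $J_j\le(1-p)^j$, and $J_j\to4p(1-p)^{j+1}$ as $m\to\infty$. By dominated convergence,
$$J^{(q)}\to\frac{4p(1-p)}{1-q(1-p)},$$
which tends to $4/(1+s)^2$ as $p\to s/(1+s)$. ∎

## 4. CAT with optimal items

### 4.1. Problem formulation

We now consider a test with $n$ items. After each response, the examinee either revises an item that has had fewer than $m-1$ responses or moves on. These decisions and the selected items $\mathsf b_1,\dots,\mathsf b_n$ may depend on the past responses and on an auxiliary random element $\zeta$. Neither these rules nor the law of $\zeta$ depend on $\theta$. Given $\zeta$ and the past, each response follows (2.1) for the item concerned. Let $\tau_i$ be the number of responses observed when item $i+1$ is selected, and $\tau_n$ the number at the end of the test.

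In this setting, persistence $q$ means that $\zeta=(\zeta_0,N_1,\dots,N_n)$ has independent components, where each $N_i$ has the law of $N$ in Section 2. Item $i$ receives $N_i$ responses in total, and $N_i$ is not used until item $i$ has been selected. The timing of the revisions is otherwise arbitrary; for example, they may all take place at the end.

Let $S_t(\theta)$ be the sum of the scores of the first $t$ responses and $I_t(\theta)$ the sum of their conditional variances. As in [14, Proposition 2], $S_t(\theta)$ is a $\mathsf P_\theta$-martingale with predictable variation $I_t(\theta)$, and $S_t'=-I_t$. Its increments are bounded by $2$.

The law of the test is unchanged if the entire sequence $X^i=(X^i_1,\dots,X^i_m)$ is drawn when item $i$ is administered and is then revealed one response at a time. If item $i$ receives $N_i$ responses, then
$$I_{\tau_n}(\theta)=\sum_{i=1}^nY_i,\qquad Y_i:=\sum_{j<N_i}V(A^i_j).$$
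Extending the last sum to all $j\le m-2$ shows that $\mathsf E_\theta Y_i\le M_m(1)$ for any revision strategy. Under persistence $q$, the item $\mathsf b_i$ is measurable with respect to $\mathcal G_{i-1}:=\sigma(\zeta_0,N_l,X^l:l<i)$, and
$$\mathsf E_\theta[Y_i\mid\mathcal G_{i-1}]=J^{(q)}(\theta;\mathsf b_i). \tag{4.1}$$

### 4.2. Lower bound

**Theorem 4.1.** *Suppose that the examinee has persistence $q$. For any item selection strategy, any estimator $\tilde\theta$, any $\theta_0\in\mathbb R$ and any $\delta>0$,*
$$\sup_{|\theta-\theta_0|\le\delta}\mathsf E_\theta(\tilde\theta-\theta)^2\ge\frac1{nM_m(q)+\pi^2/\delta^2}\ge\frac1{n\,g_m(q)+\pi^2/\delta^2}.$$
*The bounds with $q=1$ hold for every revision strategy.*

*Proof.* Given $\zeta$, the data take finitely many values, whose probabilities are products of the smooth factors (2.1). The score of the test is therefore $S_{\tau_n}(\theta)$, and its Fisher information is
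$$\mathcal I(\theta)=\mathsf E_\theta I_{\tau_n}(\theta)\le nM_m(q).$$
The van Trees inequality [6] states that, for a smooth density $\lambda$ on an interval that vanishes at the endpoints,
$$\int\mathsf E_\theta(\tilde\theta-\theta)^2\,\lambda(\theta)\,d\theta\ge\Bigl(\int\mathcal I\lambda+\int\frac{(\lambda')^2}\lambda\Bigr)^{-1}.$$
For $\lambda(\theta)=\delta^{-1}\cos^2\bigl(\pi(\theta-\theta_0)/(2\delta)\bigr)$ on $[\theta_0-\delta,\theta_0+\delta]$, the last integral equals $\pi^2/\delta^2$. The second bound follows from Theorem 3.1. ∎

### 4.3. Asymptotic analysis

The optimal item depends on $\theta$, so we center it at the current estimate. Fix an item $\mathsf b^\circ$ whose slopes are not all equal, and let $\mathsf b(x)$ be the item with the same slopes and with intercepts $c_k-a_kx$. Let $\Theta$ be a compact interval with $\theta$ in its interior, and let $\hat\theta_t$ maximize over $\Theta$ the likelihood of the first $t$ responses. We take $\mathsf b_1=\mathsf b(x_0)$ for some $x_0\in\Theta$, and
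$$\mathsf b_{i+1}=\mathsf b(\hat\theta_{\tau_i}),\qquad 1\le i<n. \tag{4.2}$$

**Theorem 4.2.** *Under persistence $q$ and the item selection strategy (4.2), as $n\to\infty$,*
$$\sqrt n\,(\hat\theta_{\tau_n}-\theta)\to\mathcal N\bigl(0,\,1/J^{(q)}(0;\mathsf b^\circ)\bigr).$$
*In particular, if $m$ is even and $\mathsf b^\circ$ is balanced at $0$, the asymptotic variance is $1/g_m(q)=1/M_m(q)$ for every $q$. For $m=3$, the item of Theorem 3.3(i) gives $1/M_3(q)$.*

*Proof.* We follow the martingale approach of [14]. Let $\kappa>0$ be the minimum of $J^{(0)}(\eta;\mathsf b(x))$ over $\eta,x\in\Theta$. Then $-S'_{\tau_i}\ge\kappa i$ on $\Theta$. Hence $|\hat\theta_{\tau_i}-\theta|>\epsilon$ implies $|S_{\tau_i}(\theta)|\ge\kappa i\epsilon$.

Since $\tau_i\le(m-1)i$ is a stopping time, $\mathsf E_\theta S_{\tau_i}(\theta)^2\le(m-1)i$. By Chebyshev's inequality,
$$\mathsf P_\theta\bigl(|\hat\theta_{\tau_i}-\theta|>\epsilon\bigr)\le\frac{m-1}{\kappa^2\epsilon^2\,i},\qquad1\le i\le n. \tag{4.3}$$

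Set $J^\circ:=J^{(q)}(0;\mathsf b^\circ)$. The function $x\mapsto J^{(q)}(\theta;\mathsf b(x))=J^{(q)}(\theta-x;\mathsf b^\circ)$ is bounded and continuous, so (4.3) gives $n^{-1}\sum_iJ^{(q)}(\theta;\mathsf b_i)\to J^\circ$ in mean. By (4.1), the variables $Y_i-J^{(q)}(\theta;\mathsf b_i)$ are bounded martingale differences. It follows that $I_{\tau_n}(\theta)/n\to J^\circ$ in probability.

Thus, the martingales $S_{t\wedge\tau_n}(\theta)/\sqrt n$ have increments bounded by $2/\sqrt n$, and their total predictable variation converges in probability to $J^\circ$. Under these two conditions, the martingale central limit theorem [1, Theorem 35.12] yields $S_{\tau_n}(\theta)/\sqrt n\to\mathcal N(0,J^\circ)$.

By (4.3), $\hat\theta_{\tau_n}$ is interior to $\Theta$ with probability tending to $1$. In that case
$$S_{\tau_n}(\theta)=I_{\tau_n}(\eta_n)\,(\hat\theta_{\tau_n}-\theta)$$
for some $\eta_n$ between $\theta$ and $\hat\theta_{\tau_n}$. The derivative of $V(A)$ in $\theta$ is a third central moment of the slopes, which is at most $2$ in absolute value. Hence
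$$|I_{\tau_n}(\eta_n)-I_{\tau_n}(\theta)|\le2(m-1)\,n\,|\eta_n-\theta|=o_p(n),$$
and Slutsky's theorem completes the proof. ∎

## 5. Numerical illustration

Table 1 evaluates Theorems 3.1 and 3.3. Each entry is the factor by which an optimal test without revision must be lengthened in order to match, asymptotically, an optimal test with revision.

**Table 1.** The value $M_m(q)$ of one item, in units of optimal items without revision.

| $m$ | $q=1/2$ | $q=1$ | Elementary bound $m-1$ |
|---|---|---|---|
| 3 | 1.255 | 1.559 | 2 |
| 4 | 1.611 | $23/9\approx2.556$ | 3 |
| 5 | between 1.685 and 1.723 | between 3.26 and 3.30 | 4 |
| 6 | 1.843 | $213/50=4.26$ | 5 |
| 8 | 1.928 | 6.037 | 7 |

The effect described in Theorem 3.3 is already visible for small $m$. Take four categories, a single key, distractors of equal weight and $q=1$. The usual choice $p=1/2$ gives information $1.63$, whereas the harder item with $p=2/7$ gives $1.93$.

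## 6. Conclusions

In the first part of this work, we bounded the information that response revision can extract from a nominal response item. For an even number of categories, the balanced item attains the bound at every level of persistence. In the second part, we showed that this value limits the accuracy of every adaptive test and is reached asymptotically by a simple item selection strategy.

As with the benchmark in [14], attainment requires an idealized item bank. The upper bounds, however, apply to any bank with the given range of slopes. They suggest that items intended for revision should have several categories that indicate high ability or, if there is only one, should be harder than usual.

Two cases are not settled here. For odd $m\ge5$, we have only the bounds (3.5). For even $m\ge6$, we conjecture that the balanced item is optimal for every law of the number of responses. Proposition 2 proves this among mirrored items, but our reduction to such items uses the factorization $q^{D+D'}=q^Dq^{D'}$, and a general law calls for a different argument.
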